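\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\LL}{\mathbb L}
\newcommand{\BB}{\mathbb B}
\newcommand{\HH}{\mathcal H}

\begin{document}
\title{A Single-Multiplier Proof of the Sharp Damping Location Theorem
for a Locally Damped Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
{\bf Abstract.}
Consider $u_{tt}-u_{xx}-(1+x^2)u_{yy}+\chi_{\mathbb G}u_t=0$ on
$(-1,1)\times(0,\pi)$ with Dirichlet conditions, where $\mathbb G$ is the strip
$|x-\eta|<\delta$, $0<\delta\le1/4$ and $|\eta|\le1-\delta$. Liu, Lu and Zhang
showed that the semigroup is exponentially stable if $|\eta|\le\delta$, and that
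otherwise the optimal decay rate for data in the domain of the generator is
$(\log(2+t))^{-1}$. We give a short direct proof of their theorem. Exponential
stability comes from one multiplier identity, scaled to the turning points of
the Fourier mode under consideration and valid at all frequencies. No limiting
argument and no spectral theory of the harmonic oscillator is needed. We also
shorten the proofs of the logarithmic bounds, and of the convergence and the
lack of uniform exponential stability of the Galerkin scheme in the sine basis.
\end{minipage}
\end{center}

\section{Introduction}

Let $\Omega=(-1,1)\times(0,\pi)$ and
\[
\LL u=-u_{xx}-(1+x^2)u_{yy},\qquad D(\LL)=H^2(\Omega)\cap H^1_0(\Omega).
\]
The subject of this paper is the long-time behavior of the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_{tt}+\LL u+\chi_{\mathbb G}u_t=0 & \text{in }(0,\infty)\times\Omega,\\[2pt]
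u=0 & \text{on }(0,\infty)\times\partial\Omega,\\[2pt]
(u,u_t)|_{t=0}=(u_0,u_1) & \text{in }\Omega,
\end{array}\right.
\end{equation}
which is damped on the strip
\[
\mathbb G=I\times(0,\pi),\qquad I=(\eta-\delta,\eta+\delta).
\]
The conditions $0<\delta\le1/4$ and $|\eta|\le1-\delta$ are in force throughout.
The energy of a solution and its rate of change are
\[
E(t)=\frac12\int_\Omega\big(|u_t|^2+|u_x|^2+(1+x^2)|u_y|^2\big)\,dx\,dy,
\qquad E'(t)=-\int_{\mathbb G}|u_t|^2\,dx\,dy .
\]

For continuous damping coefficients, exponential decay of waves is governed by
the geometric control condition (\cite{BLR,RT}), and in its absence one can in
general expect only logarithmic decay (\cite{Bur,Leb}). When the coefficient is
a characteristic function, rays that run along the edge of the damped region
require a finer analysis. Lebeau observed that damping a hemisphere stabilizes
the sphere exponentially, and Zhu extended this to Zoll surfaces of revolution
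(both results are in \cite{Zhu}). Polygonal regions on the two-dimensional torus
were treated in \cite{BG}. For the uniform observation of eigenfunctions in a
one-dimensional potential well, see \cite{LaLe}.

For system \eqref{sys}, the question was settled by Liu, Lu and Zhang
\cite{LLZ}: the decay is exponential when $|\eta|\le\delta$, and exactly
logarithmic when $|\eta|>\delta$. The delicate position is $|\eta|=\delta$,
where the ray $x=0$ lies on the edge of $\mathbb G$. Their proof of exponential
stability, the only one we know of, argues by contradiction. It excludes bounded
frequencies, extracts a sequence of Fourier modes with indices $n_k$ and
frequencies $\omega_k$, and distinguishes two cases according to
$\theta=\lim n_k/|\omega_k|$. The case $\theta<1$ is handled with the
multipliers $(x\mp2)\bar u'$. For $\theta=1$, the modes are rescaled, truncated
and extended to the line, and the propagator of the harmonic oscillator is used
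to show that their mass splits evenly between the two half-lines.

We give a simpler proof of the full theorem. The observation behind it is that
the second case needs no argument of its own. If the multipliers $x\mp2$ are
compressed to the interval between the turning points, and continued by
constants outside it, they produce a positive weight of the right size in every
regime. We define the turning points through the Rayleigh quotient of the
function being estimated. The uncertainty inequality then controls all cut-off
errors, and low frequencies are covered as well. This is Lemma~\ref{lem-mult}.

The ingredients have the following origins. Multipliers of the form
$2a\bar u'+b\bar u$ are classical and go back to Rellich and Morawetz (see
\cite{Kom}), and our $a$ is modeled on the choice in \cite{LLZ}. Rescaling to the
turning points also occurs in \cite{Zhu}, within an argument by semiclassical
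measures. The passage from an observation estimate to a resolvent bound is a
known principle (\cite{CPSST,Liu}), and we prove the version we use. In the
logarithmic case we keep the strategy of \cite{LLZ}, namely Gronwall's
inequality and Gaussian quasimodes, but need no cut-off functions. Apart from
textbook facts, the only results quoted without proof are the two general
semigroup criteria in Lemma~\ref{lem-crit}.

Section~2 reduces the problem to an inequality for ordinary differential
operators. That inequality gives exponential decay in Section~3 and logarithmic
decay in Section~4, where optimality is also shown and the complete result is
stated as Theorem~\ref{th-main}. Section~5, which is not needed for that
theorem, recovers the two results of \cite{LLZ} on the Galerkin approximation.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product
(linear in the first argument) and the norm of $L^2(\Omega)$ or $L^2(-1,1)$, as
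appropriate, and $\|\cdot\|_J$ for the norm of $L^2(J)$. Positive constants $C$
and $c$ depend at most on $\delta$ and $\eta$.

\section{Preliminaries}

Let $\BB$ be multiplication by $\chi_{\mathbb G}$. The operator $\LL$ is
self-adjoint, and $\LL\ge1$ by Poincar\'e's inequality. On the space
$\HH=H^1_0(\Omega)\times L^2(\Omega)$, normed by
$\|(u,v)\|_\HH^2=\|\LL^{1/2}u\|^2+\|v\|^2$, system \eqref{sys} becomes $U'=AU$
with
\[
A(u,v)=(v,\,-\LL u-\BB v),\qquad D(A)=D(\LL)\times H^1_0(\Omega).
\]
This is a bounded perturbation of a skew-adjoint operator, and
\begin{equation}\label{diss}
\Re\langle AU,U\rangle_\HH=-\|\BB v\|^2,\qquad U=(u,v)\in D(A).
\end{equation}
Hence $A$ generates a contraction semigroup. Its resolvent is compact, because
$D(A)$ is compactly embedded in $\HH$.

\begin{lemma}\label{lem-crit}
Let $A$ generate a contraction $C_0$-semigroup on a Hilbert space, and suppose
that $i\mathbb R\subset\rho(A)$.
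\begin{enumerate}
\item[\rm(i)] {\rm(\cite{Gea,Hua,Pru})} If
$\sup_{\omega\in\mathbb R}\|(i\omega-A)^{-1}\|<\infty$, then
$\|e^{tA}\|\le C_0e^{-\gamma t}$ for some $C_0,\gamma>0$ and all $t\ge0$.
\item[\rm(ii)] {\rm(\cite{BD,Bur})} If
$\|(i\omega-A)^{-1}\|\le C_1e^{C_1|\omega|}$ for some $C_1>0$ and all
$\omega\in\mathbb R$, then $\|e^{tA}A^{-1}\|\le C_2/\log(2+t)$ for some $C_2>0$
and all $t\ge0$.
\end{enumerate}
\end{lemma}

Expansion in the basis $e_n(y)=\sqrt{2/\pi}\,\sin ny$, $n\ge1$, decomposes $\LL$
into the operators
\[
L_nu=-u''+n^2(1+x^2)u,\qquad u\in\mathcal D:=H^2(-1,1)\cap H^1_0(-1,1).
\]
Both decay estimates will be obtained through the next lemma.

\begin{lemma}\label{lem-red}
Let $\omega\in\mathbb R$ and $K\ge1$ be such that
\begin{equation}\label{obs}
|\omega|\,\|u\|\le K\big(\|(L_n-\omega^2)u\|+|\omega|\,\|u\|_I\big)
\qquad\text{for all }n\ge1,\ u\in\mathcal D.
\end{equation}
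Then $i\omega\in\rho(A)$ and $\|(i\omega-A)^{-1}\|_{\mathcal L(\HH)}\le100K^2$.
\end{lemma}

\begin{proof}
Taking $\ell^2$ norms over the Fourier modes in \eqref{obs}, we get
\begin{equation}\label{obs2}
\|\omega z\|\le K\big(\|(\LL-\omega^2)z\|+\|\omega\BB z\|\big),
\qquad z\in D(\LL).
\end{equation}
Let $U=(u,v)\in D(A)$ and $F=(f,g)=(i\omega-A)U$, that is,
\begin{equation}\label{res}
i\omega u=v+f,\qquad \LL u+i\omega v=g-\BB v .
\end{equation}
Put $\varepsilon=\|F\|_\HH+\|\BB v\|$ and
\[
z=u+i\omega(\LL+\omega^2)^{-1}f,\qquad p=\LL(\LL+\omega^2)^{-1}f .
\]
The spectral theorem gives $\|p\|\le\|f\|\le\varepsilon$ and
$2|\omega|\,\|p\|\le\|\LL^{1/2}f\|\le\varepsilon$. By \eqref{res},
\[
i\omega z=v+p,\qquad (\LL-\omega^2)z=g-\BB v+2i\omega p .
\]
Thus \eqref{obs2} yields $\|v+p\|\le4K\varepsilon$, so that
$\|v\|\le5K\varepsilon$. Pairing the second equation of \eqref{res} with $u$ and
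using the first, we find
\[
\|U\|_\HH^2=2\|v\|^2+\langle g-\BB v,u\rangle+\langle v,f\rangle
\le50K^2\varepsilon^2+2\varepsilon\|U\|_\HH ,
\]
whence $\|U\|_\HH\le9K\varepsilon$. By \eqref{diss} we have
$\|\BB v\|^2\le\|F\|_\HH\|U\|_\HH$, so
$9K\|\BB v\|\le\frac12\|U\|_\HH+\frac{81}2K^2\|F\|_\HH$. Therefore
$\|U\|_\HH\le100K^2\|F\|_\HH$. In particular $i\omega$ is not an eigenvalue, and
since the resolvent is compact, $i\omega\in\rho(A)$.
\end{proof}

\section{Exponential decay for $0\le\eta\le\delta$}

\begin{theorem}\label{th-exp}
If $0<\delta\le1/4$ and $0\le\eta\le\delta$, then
$\|e^{tA}\|_{\mathcal L(\HH)}\le Ce^{-ct}$ for all $t\ge0$.
\end{theorem}

For these values of $\eta$, the interval $I$ contains $J:=(0,\delta)$. In view
of Lemmas \ref{lem-red} and \ref{lem-crit}(i), the theorem is a consequence of
the following estimate.

\begin{lemma}\label{lem-mult}
There is a constant $C$, depending only on $\delta$, such that
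\begin{equation}\label{key}
|\omega|\,\|u\|\le C\big(\|(L_n-\omega^2)u\|+|\omega|\,\|u\|_J\big)
\qquad\text{for all }\omega\in\mathbb R,\ n\ge1,\ u\in\mathcal D.
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1. The scale.} We may assume $\|u\|=1$. Define
\[
\lambda=\big(\|u'\|^2+n^2\|xu\|^2\big)^{1/2},\qquad
q(x)=\lambda^2-n^2x^2,\qquad f=u''+qu,
\]
and set $\kappa=\max\{n,\lambda\}$, $r=\lambda/\kappa$. The uncertainty
inequality
\[
1=-2\Re\int_{-1}^1xu'\bar u\,dx\le2\|u'\|\,\|xu\|\le\lambda^2/n
\]
shows that $\lambda^2\ge n\ge1$, hence $\lambda^2\ge\kappa$. We thus have
\begin{equation}\label{scale}
\|u'\|\le\lambda,\qquad 1\le1/r\le\lambda,\qquad nr\le\lambda,\qquad
\lambda/r=\kappa .
\end{equation}

{\bf Step 2. The multiplier.} Let $a,b$ be real Lipschitz functions and put
$w=(aq)'-bq$. Multiply $u''+qu=f$ by $2a\bar u'+b\bar u$, take real parts and
integrate by parts. Since $u(\pm1)=0$, the result is
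\begin{equation}\label{id}
\int_{-1}^1\big((a'+b)|u'|^2+w|u|^2\big)dx
=\Big[a|u'|^2\Big]_{-1}^1
-\Re\int_{-1}^1\big(b'u'\bar u+f(2a\bar u'+b\bar u)\big)dx .
\end{equation}
Fix a smooth nondecreasing function $S$ with $S=-1$ on $(-\infty,0]$ and $S=1$
on $[\delta,\infty)$, and let $T(X)=\max\{-1,\min\{X,1\}\}$. We choose
\[
a(x)=T(x/r)-2S(x/r),\qquad b(x)=\frac2r\,S'(x/r).
\]
Then $a'+b=r^{-1}T'(x/r)\ge0$. Also $a(\pm1)=\mp1$, so the boundary term in
\eqref{id} is nonpositive.

Outside $[0,\delta r]$ we have $b=0$ and $-xa(x)\ge|x|$, so that
$w\ge a'q+2n^2|x|$. On this set, therefore,
\begin{align*}
w&\ge\frac{\lambda^2}{r}+n^2|x|\Big(2-\frac{|x|}r\Big)\ge\lambda\kappa
&&\text{if }|x|<r,\\
w&\ge2n^2r=2\lambda\kappa &&\text{if }r<|x|<1 ,
\end{align*}
where the second line uses that $r<1$ forces $\kappa=n$.

On $(0,\delta r)\subset J$ we have $|a'|+|b|\le C/r$, $0\le q\le\lambda^2$ and
$|q'|\le2n^2r\le2\lambda\kappa$. As $|a|\le3$ everywhere, it follows that
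$|w|\le C\lambda\kappa$ on this interval. Moreover, $b$ and $b'$ vanish outside
$J$, and \eqref{scale} gives $|b|\le C\lambda$ and $|b'|\le C/r^2\le C\kappa$.
Inserting these bounds and $\|u'\|\le\lambda$ into \eqref{id}, we obtain
\[
\lambda\kappa-C\lambda\kappa\|u\|_J^2
\le C\lambda\kappa\|u\|_J+C\lambda\|f\| .
\]
Because $\|u\|_J\le1$, this implies
\begin{equation}\label{core}
1\le C\big(\|u\|_J+\kappa^{-1}\|f\|\big).
\end{equation}

{\bf Step 3. Conclusion.} We have
$(L_n-\omega^2)u=-f+(\lambda^2+n^2-\omega^2)u$, and $\langle f,u\rangle=0$ by
the definition of $\lambda$. Consequently
\[
\|(L_n-\omega^2)u\|^2=\|f\|^2+(\lambda^2+n^2-\omega^2)^2 .
\]
If $|\omega|\le2\kappa$, we get \eqref{key} on multiplying \eqref{core} by
$|\omega|$. If $|\omega|>2\kappa$, then $\lambda^2+n^2\le\omega^2/2$ and
$|\omega|>2$, so $\|(L_n-\omega^2)u\|\ge\omega^2/2\ge|\omega|$, and \eqref{key}
holds again.
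\end{proof}

\begin{remark}
The zeros of $q$ are $\pm\lambda/n$, so $r=\min\{1,\lambda/n\}$ is the
half-width of the classically allowed region. With the unscaled multipliers
$x\mp2$, the weight $w$ near $x=0$ is only about $\lambda^2$. The source term in
\eqref{id} has size $\lambda\|f\|$, so \eqref{core} calls for a weight of size
$\lambda\kappa$, which is much larger when $\lambda\ll n$. Compressing the
multiplier supplies exactly the missing factor $1/r$.
\end{remark}

\section{Sharp logarithmic decay for $\delta<\eta\le1-\delta$}

\begin{theorem}\label{th-log}
If $0<\delta\le1/4$ and $\delta<\eta\le1-\delta$, then
\begin{equation}\label{log}
\frac{c}{\log(2+t)}\le\|e^{tA}A^{-1}\|_{\mathcal L(\HH)}\le\frac{C}{\log(2+t)},
\qquad t\ge0 .
\end{equation}
\end{theorem}

The upper bound follows from Lemma~\ref{lem-crit}(ii) and the first lemma below.
The second lemma contains the lower bound.

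\begin{lemma}\label{lem-up}
For every $\omega\in\mathbb R$ we have $i\omega\in\rho(A)$ and
$\|(i\omega-A)^{-1}\|_{\mathcal L(\HH)}\le Ce^{6|\omega|}$.
\end{lemma}

\begin{proof}
We verify \eqref{obs} with $K=Ce^{3|\omega|}$. Let $u\in\mathcal D$ and
$g=(L_n-\omega^2)u$. If $n\ge|\omega|$, then
$\langle g,u\rangle\ge\|u'\|^2\ge\|u\|^2$, so $\|u\|\le\|g\|$, which suffices.

Let $n<|\omega|$. Then $|\omega|>1$ and $|n^2(1+x^2)-\omega^2|\le\omega^2$, so
$|u''|\le\omega^2|u|+|g|$. The vector $Y=(\omega u,u')$ therefore satisfies
$|Y'|\le|\omega|\,|Y|+|g|$, and Gronwall's inequality gives
\[
|Y(x)|\le e^{2|\omega|}\big(|Y(x_0)|+\sqrt2\,\|g\|\big),
\qquad x,x_0\in[-1,1].
\]
Averaging over $x_0\in I$, we get
$|\omega|\,\|u\|\le Ce^{2|\omega|}(\|Y\|_I+\|g\|)$. The standard interpolation
inequality $\|u'\|_I\le C(\|u\|_I+\|u''\|_I)$ shows that
$\|Y\|_I\le C(\omega^2\|u\|_I+\|g\|)$. Since $|\omega|\le e^{|\omega|}$,
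\eqref{obs} follows.
\end{proof}

\begin{lemma}\label{lem-low}
Suppose that $d:=\eta-\delta>0$, and let $\omega_n=(n^2+n)^{1/2}$. There are
unit vectors $Z_n\in D(A)$ with
\begin{equation}\label{quasi}
\varepsilon_n:=\|(i\omega_n-A)Z_n\|_\HH\le Cn^{1/4}e^{-d^2n/2},\qquad n\ge1,
\end{equation}
and the lower bound in \eqref{log} holds.
\end{lemma}

\begin{proof}
The function $\varphi_n(x)=e^{-nx^2/2}-e^{-n/2}$ lies in $\mathcal D$, and
\[
(L_n-\omega_n^2)\varphi_n=(n-n^2x^2)e^{-n/2},\qquad
0\le\varphi_n\le e^{-d^2n/2}\ \text{ on }I .
\]
For $|x|\le1/(2\sqrt n)$ we have $\varphi_n\ge e^{-1/8}-e^{-1/2}$, so
$\|\varphi_n\|\ge cn^{-1/4}$. The vector
$W_n=(\varphi_ne_n,\,i\omega_n\varphi_ne_n)$ satisfies
$\|W_n\|_\HH\ge\omega_n\|\varphi_n\|$ and
\[
(i\omega_n-A)W_n=\big(0,\ (\LL-\omega_n^2+i\omega_n\BB)(\varphi_ne_n)\big).
\]
With $Z_n=W_n/\|W_n\|_\HH$ we thus have
$\varepsilon_n\le Cn^{1/4}(ne^{-n/2}+e^{-d^2n/2})$. As $d<1$, this proves
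\eqref{quasi}.

Choose $n_0$ such that $\varepsilon_n\le e^{-d^2n/4}$ for $n\ge n_0$. Given
$t\ge0$, take $n=n_0+\lceil4d^{-2}\log(2+2t)\rceil$. Then
\[
\|e^{tA}Z_n-e^{i\omega_nt}Z_n\|_\HH
=\Big\|\int_0^te^{i\omega_n(t-s)}e^{sA}(A-i\omega_n)Z_n\,ds\Big\|_\HH
\le t\varepsilon_n\le\frac12 .
\]
Hence $\|e^{tA}Z_n\|_\HH\ge1/2$, while
$\|AZ_n\|_\HH\le\omega_n+1\le C\log(2+t)$. Testing $e^{tA}A^{-1}$ on $AZ_n$
gives the lower bound.
\end{proof}

The change of variable $x\mapsto-x$ is unitary on $\HH$ and replaces $\eta$ by
$-\eta$. Theorems \ref{th-exp} and \ref{th-log} therefore give the complete
result of \cite{LLZ} on the location of the damping.

\begin{theorem}\label{th-main}
Let $0<\delta\le1/4$ and $|\eta|\le1-\delta$.
\begin{enumerate}
\item[\rm(i)] For $|\eta|\le\delta$, the semigroup $e^{tA}$ is exponentially
stable.
\item[\rm(ii)] For $|\eta|>\delta$, every $U\in D(A)$ satisfies
$\|e^{tA}U\|_\HH\le C\|AU\|_\HH/\log(2+t)$ for all $t\ge0$. This rate is
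optimal, in the sense that \eqref{log} holds.
\end{enumerate}
\end{theorem}

\section{The Galerkin scheme}

Let $\widetilde e_m(x)=\sin(m\pi(x+1)/2)$. For $h>0$, let $\mathbb P_h$ be the
orthogonal projection of $L^2(\Omega)$ onto
\[
\mathbb V_h=\operatorname{span}\big\{\widetilde e_me_n:\
(m\pi/2)^2+n^2\le h^{-2}\big\},
\]
and write $\mathcal P_h(u,v)=(\mathbb P_hu,\mathbb P_hv)$. The Galerkin
approximation of \eqref{sys} has the generator $\mathbb A_h=\mathcal P_hA$,
acting on $\mathbb V_h\times\mathbb V_h$ with the norm of $\HH$. Identity
\eqref{diss} remains true for $\mathbb A_h$, so each $e^{t\mathbb A_h}$ is a
contraction.

\begin{theorem}\label{th-conv}
For each $U\in\HH$, we have $e^{t\mathbb A_h}\mathcal P_hU\to e^{tA}U$ in $\HH$
as $h\to0$, uniformly for $t$ in bounded subsets of $[0,\infty)$.
\end{theorem}

\begin{proof}
The $\mathbb P_h$ are spectral projections of the Dirichlet Laplacian, whose
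form domain is $H^1_0(\Omega)$ and whose domain is $D(\LL)$. Hence the
$\mathcal P_h$ are uniformly bounded and tend strongly to the identity, both on
$\HH$ and on $D(A)$. By density we may assume $U\in D(A)$, so that
$U(s)=e^{sA}U$ is continuous with values in $D(A)$. Differentiating
$e^{(t-s)\mathbb A_h}\mathcal P_hU(s)$ in $s$, we obtain
\[
\mathcal P_hU(t)-e^{t\mathbb A_h}\mathcal P_hU
=\int_0^te^{(t-s)\mathbb A_h}\mathcal P_hA\big(U(s)-\mathcal P_hU(s)\big)\,ds .
\]
On bounded time intervals the orbit is relatively compact in $D(A)$, so
$\mathcal P_hU(s)\to U(s)$ in $D(A)$ uniformly there. The assertion follows.
\end{proof}

The next proof uses the test vectors of \cite{LLZ}, where $|\eta|+\delta<1$ is
assumed.

\begin{theorem}\label{th-gal}
Let $0<\delta\le1/4$ and $|\eta|\le1-\delta$. There are no constants
$C_0,\gamma>0$ such that $\|e^{t\mathbb A_h}\|\le C_0e^{-\gamma t}$ for all
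$h>0$ and $t\ge0$.
\end{theorem}

\begin{proof}
Suppose that such constants exist. By Theorem~\ref{th-conv}, $e^{tA}$ is then
exponentially stable, so $|\eta|\le\delta$ by Theorem~\ref{th-main}(ii), and
$1-x^2\ge3/4$ on $I$. Taking Laplace transforms, we also have
\begin{equation}\label{ures}
\|(i\omega-\mathbb A_h)^{-1}\|\le C_0/\gamma,\qquad\omega\in\mathbb R,\ h>0 .
\end{equation}

Let $\mathbb Q_M$ be the orthogonal projection of $L^2(-1,1)$ onto
$E_M=\operatorname{span}\{\widetilde e_1,\dots,\widetilde e_M\}$. Let
$\mu_M\in[0,1]$ be the minimum of $\langle(1-x^2)\psi,\psi\rangle$ over unit
vectors $\psi\in E_M$, attained at $\psi_M$. Then
\[
\mathbb Q_M\big((1-x^2)\psi_M\big)=\mu_M\psi_M,\qquad
\|\psi_M\|_I^2\le\tfrac43\mu_M .
\]
Since $\bigcup_ME_M$ is dense and $1-x^2$ vanishes at $\pm1$, we have
$\mu_M\to0$. Take
\[
n=M^3,\qquad h^{-2}=(M\pi/2)^2+n^2,\qquad\omega=n(2-\mu_M)^{1/2}\ge n,\qquad
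z=\psi_Me_n\in\mathbb V_h .
\]
On the $n$-th Fourier mode $\mathbb P_h$ acts as $\mathbb Q_M$, so
$\mathbb P_h\LL z-\omega^2z=-\psi_M''e_n$. The vector $Z=(z,i\omega z)$ has norm
at least $\omega$, and consequently
\[
\frac{\|(i\omega-\mathbb A_h)Z\|_\HH}{\|Z\|_\HH}
\le\frac{\|\psi_M''\|}{\omega}+\|\psi_M\|_I
\le\frac{\pi^2}{4M}+\Big(\frac43\mu_M\Big)^{1/2}\longrightarrow0
\]
as $M\to\infty$. This is incompatible with \eqref{ures}.
\end{proof}

\end{document}
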